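\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xs}{x^\star}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\amin}{a_{\min}}

\begin{document}

\title{Cadzow Projected Gradient Descent from Compressive Measurements: A Sharp Local Convergence Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized finite rate of innovation (GenFRI) problem asks for a stream of $K$ Diracs, given noisy linear measurements of $N$ of its Fourier coefficients.
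Besson proved that generalized Cadzow projected gradient descent (GCPGD) solves it locally when the measurement matrix has full column rank and the signal is nontangential. The basin in that theorem involves a non-constructive radius.
We prove linear convergence under a single hypothesis: the measurement matrix is injective on a tangent space of dimension $2K$. This hypothesis is necessary, and $2K$ measurements can satisfy it.
Our radius, rate and noise floor are explicit. They are sharp in the worst case, up to factors involving the relaxation parameter and one angle, and we bound that angle by an absolute constant for separated Diracs.
When separated Diracs are observed in full, or through $O(K\log K)$ random Fourier coefficients, the radius is a constant multiple of the singular value $\sigma_K$ of the Toeplitz lift. The earlier argument is limited to $O(\sigma_K/\sqrt N)$ even for one fully observed Dirac.
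The proofs use an error measure adapted to the rank variety, for which the Cadzow denoiser is exactly quasi-nonexpansive.
\end{abstract}

\section{Introduction}

The theory of finite rate of innovation (FRI), due to Vetterli, Marziliano and Blu~\cite{vetterli}, shows that a signal with few parameters can be recovered from few samples even when it is not bandlimited.
Its basic example is a periodic stream of $K$ Diracs with distinct locations $t_k\in[0,1)$ and amplitudes $a_k\in\C\setminus\{0\}$. We represent the stream by the vector $\xs\in\C^N$, $N=2M+1$, of Fourier coefficients
\begin{equation}\label{eq:model}
\xs_m=\sum_{k=1}^K a_kz_k^m,\qquad z_k=e^{-2\pi\mathrm{i}t_k},\qquad |m|\le M .
\end{equation}
The Toeplitz matrix built from $\xs$ has rank $K$. We write $\sigma_K$ for its smallest nonzero singular value.

In the GenFRI problem of Pan, Blu and Vetterli~\cite{pan}, one observes $y=G\xs+\epsilon$ for a known matrix $G\in\C^{L\times N}$.
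Simeoni \textit{et al.}~\cite{simeoni} proposed to alternate a gradient step on the data misfit with a few cycles of Cadzow denoising~\cite{cadzow}.
Besson~\cite{besson} added a relaxation and took the gradient in the metric of the Toeplitz lift, which gives GCPGD. A related gradient variant for denoising appears in~\cite{wang}.
Theorem~2 of~\cite{besson}, the strongest guarantee for this algorithm that we know of, gives local linear convergence down to a floor proportional to the noise.

That theorem has three limitations. It needs $G$ to be injective on all of $\C^N$, which excludes the compressive case $L<N$. It assumes nontangentiality in the sense of Andersson and Carlsson~\cite{andersson}. Finally, its basin depends on an unknown radius $r_0$, within which the expansion of the denoiser must be weaker than the contraction of the gradient step. The explicit corollaries of~\cite{besson} assume that $r_0$ is comparable to $\sigma_K$. We show in Section~\ref{sec:sharp} that this assumption fails for large $N$, already when $K=1$.

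Several neighboring results are relevant.
For gradient descent with exact projections, Vu and Raich~\cite{vu} obtain the asymptotic rate from the tangent space, on a ball whose radius is proportional to one minus that rate. Barber and Ha~\cite{barber} weigh the curvature of the constraint against restricted strong convexity, an idea that Definition~\ref{def:adm} below follows.
Alternating projections are studied as retractions in~\cite{chen}, and a method that treats feasibility and optimality separately on an intersection of manifolds is given in~\cite{yang}.
Other algorithms have guarantees for particular measurement models. These include preconditioned descent on the Dirac parameters~\cite{ferreira}, and fast hard thresholding for random entries~\cite{cai} or Gaussian measurements~\cite{wu}.
Our subject is GCPGD as it is run, with an arbitrary matrix $G$ and any number of inner cycles. Its iterates generally do not satisfy the rank constraint.

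Our contributions are the following.
\begin{itemize}
\item We give an error measure that the relaxed Cadzow denoiser never increases, on an explicit neighborhood that does not depend on the number of cycles (Theorem~\ref{th:1}).
\item We prove local linear convergence of GCPGD under tangent injectivity alone, with numerical constants (Theorem~\ref{th:2}). Whenever the theorem of~\cite{besson} applies, our rate and noise floor are at least as good.
\item For separated Diracs, observed in full or at $O(K\log K)$ random frequencies, we obtain a basin of radius proportional to $\sigma_K$. Under white noise the error bound scales with $\sqrt{K+\log N}$ in place of $\sqrt L$ (Corollaries~\ref{cor:sep} and~\ref{cor:fourier}).
\item We show that tangent injectivity is necessary and give matching bounds for the rate, the floor and the radius (Propositions~\ref{prop:rate} and~\ref{prop:radius}).
\end{itemize}

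Section~\ref{sec:cadzow} treats the denoiser, Section~\ref{sec:gcpgd} the algorithm, and Section~\ref{sec:sharp} the sharpness of the results. Section~\ref{sec:conclusion} lists what remains open. The proofs are collected in the supplementary material.

\section{On Exact Quasi-Nonexpansiveness of Cadzow Denoising}
\label{sec:cadzow}

\subsection{Preliminaries}

Fix integers $1\le K\le P\le M$. We identify a vector $x\in\C^N$ with the $(N-P)\times(P+1)$ Toeplitz matrix that it generates, and hence $\C^N$ with the space $\mathbb T_P$ of such matrices.
The symbols $\nm{\cdot}$ and $\ip{\cdot}{\cdot}$ denote the Frobenius norm and inner product. Thus $\nm{x}^2=x^H\Gamma x$, where the diagonal matrix $\Gamma$ lists the lengths of the diagonals. This is the $\Gamma$-norm of~\cite{besson}.
Orthogonality and operator norms on $\C^N$ refer to this metric, and $\C^L$ carries the Euclidean norm $\nm{\cdot}_2$. In particular $\nm{G}=\nm{G\Gamma^{-1/2}}_2$, and the adjoint of $G$ is $G^*=\Gamma^{-1}G^H$.

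Let $\mathcal H_K$ be the set of matrices of rank at most $K$, and let $\X=\mathbb T_P\cap\mathcal H_K$ be the rank variety. The Cadzow denoiser with $n\ge1$ cycles is
\[
H_n=(\Pi_{\mathbb T_P}\Pi_{\mathcal H_K})^n ,
\]
where $\Pi_{\mathbb T_P}$ is the orthogonal projection and $\Pi_{\mathcal H_K}$ is a truncated singular value decomposition (SVD), with ties broken arbitrarily.

For a matrix $Y$ of rank $K$, let $\mathsf C_Y$ and $\mathsf R_Y$ be the orthogonal projectors onto the ranges of $Y$ and $Y^H$. The map $Q_Y:Z\mapsto(I-\mathsf C_Y)Z(I-\mathsf R_Y)$ is the orthogonal projector onto the normal space of $\mathcal H_K$ at $Y$.

\begin{definition}[Tangent Space, Angle]
For $p\in\X$ of rank $K$, set $\T_p:=\{h\in\C^N: Q_ph=0\}$. Let $\Pi_p$ be the orthogonal projector of $\C^N$ onto $\T_p$, let $\Pi_p^\perp:=I-\Pi_p$, and define
\[
s(p):=\min\{\nm{Q_ph}: h\in\C^N,\ h\perp\T_p,\ \nm h=1\}\in(0,1].
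\]
\end{definition}

Note that $p\in\T_p$. The operator $A_p:=I-\Pi_{\mathbb T_P}Q_p$ on $\C^N$ is self-adjoint and positive semidefinite. It is the identity on $\T_p$ and has norm $1-s(p)^2$ on $\T_p^\perp$.

The first lemma is classical in the geometry of binary forms~\cite[Sec.~1.3]{iarrobino}; see~\cite{zvonarev} for a version for time series. It shows that nontangentiality always holds.

\begin{lemma}[Tangent Space]\label{lem:tangent}
At every $p\in\X$ of rank $K$, the space $\T_p$ has complex dimension $2K$ and consists exactly of the velocities at $p$ of smooth curves in $\X$.
\end{lemma}
\noindent\emph{See Section~\ref{s:tangent} for the proof.}

\subsection{Quasi-Nonexpansiveness in a Curved Error}

From now on $\xs$ is any point of $\X$ of rank $K$. This covers~\eqref{eq:model}, as well as damped and confluent nodes. We write $\T_\star,\Pi_\star,A_\star$ for the objects above at $\xs$, and set
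\[
s:=s(\xs),\qquad R:=s\sigma_K,\qquad
\mathcal N:=\{p\in\X:\nm{p-\xs}\le R/20\},\qquad
\mathcal B:=\{x\in\C^N:\nm{x-\xs}\le R/40\}.
\]
The angle constant of~\cite{besson} is $\sqrt{1-s^2}$.

\begin{definition}[Curved Error]
For $x\in\mathcal B$, let $\pi(x)$ be the point of $\X$ nearest to $x$, and set
\[
d(x):=\nm{x-\pi(x)},\qquad e(x):=\big(\nm{\pi(x)-\xs}^2+d(x)^2\big)^{1/2}.
\]
\end{definition}

The next lemma shows that $\pi$ is well defined and that $e(x)$ is close to $\nm{x-\xs}$.

\begin{lemma}[Local Geometry]\label{lem:geom}
Let $p,p'\in\mathcal N$ and $\delta:=\nm{p-p'}$.
\begin{enumerate}
\item We have $\sigma_K(p)\ge0.95\,\sigma_K$, $s(p)\ge0.9\,s$, and
\begin{equation}\label{eq:curv}
\nm{\Pi_p^\perp p'}\le1.2\,\delta^2/R,\qquad \nm{\Pi_p^\perp\Pi_{p'}}\le2.4\,\delta/R .
\end{equation}
\item If $\nm h\le\sigma_K/2$, then
\begin{equation}\label{eq:lin}
\nm{H_1(p+h)-p-A_ph}\le8.5\,\nm h^2/\sigma_K .
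\end{equation}
\item For $x\in\mathcal B$, the point $\pi(x)$ is unique, lies in $\mathcal N$, and satisfies $x-\pi(x)\perp\T_{\pi(x)}$. Moreover,
\begin{align}
\nm{\pi(x)-p}&\le\tfrac43\nm{\Pi_p(x-p)},\label{eq:foot}\\
\big|\nm{x-\xs}^2-e(x)^2\big|&\le2.4\,\frac{d(x)}{R}\,e(x)^2\le0.06\,e(x)^2.\label{eq:equiv}
\end{align}
\end{enumerate}
\end{lemma}
\noindent\emph{See Section~\ref{s:geom} for the proof.}

The denoiser can increase $\nm{x-\xs}$, because a move along a normal of $\X$ may lead away from $\xs$ when $\X$ is curved. The curved error omits the cross term responsible for this effect.

\begin{theorem}[Exact Quasi-Nonexpansiveness]\label{th:1}
Let $v\in\mathcal B$ satisfy $e(v)\le s^2\sigma_K/200$. For every $n\ge1$ and $\alpha\in(0,1]$, the point $x^+:=(1-\alpha)v+\alpha H_n(v)$ lies in $\mathcal B$ and
\begin{equation}\label{eq:fejer}
e(x^+)^2\le e(v)^2-\tfrac12\alpha s^2\,d(v)^2 .
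\end{equation}
In particular, such a point $v$ is fixed by $H_n$ if and only if $v\in\X$.
\end{theorem}
\noindent\emph{See Section~\ref{s:th1} for the proof.}

Unlike \cite[Th.~1]{besson}, inequality~\eqref{eq:fejer} carries no factor $1+\varepsilon$. Its neighborhood therefore need not shrink when the gradient step contracts slowly.

\section{Generalized Cadzow-Projected Gradient Descent}
\label{sec:gcpgd}

We analyze the algorithm of~\cite{besson} over the same range of constant step sizes.

\begin{algorithm}[htb]
\caption{GCPGD~\cite{besson}}\label{alg}
\begin{algorithmic}
\REQUIRE $y$, $G$, $x_0$, $n\ge1$, $\alpha\in(0,1]$, $0<\tau\le(2\nm G^2)^{-1}$
\FOR{$k=0,1,2,\dots$}
\STATE $v_{k+1}:=x_k-2\tau G^*(Gx_k-y)$
\STATE $x_{k+1}:=(1-\alpha)v_{k+1}+\alpha H_n(v_{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Put $\gamma:=\alpha s^2/20$. We use three injectivity constants:
\begin{equation}\label{eq:mu}
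\mu:=\min_{\nm u=1}\nm{Gu}_2,\qquad
\mu_\star:=\min_{u\in\T_\star,\ \nm u=1}\nm{Gu}_2,\qquad
\bar\mu:=\min_{\nm u=1}\Big(\nm{Gu}_2^2+\frac{\gamma}{2\tau}\nm{\Pi_\star^\perp u}^2\Big)^{1/2}.
\end{equation}
The first is the constant of \cite[Th.~2]{besson}, and it vanishes when $L<N$. The second involves only tangent directions. A tangent constant is also used in the experiments of~\cite{besson}; it is taken there over the model set, whereas $\mu_\star$ is taken over $\X$. The third combines the action of the data with the damping of normal directions by the denoiser.

\begin{definition}[Admissible Radius, Effective Noise]\label{def:adm}
A radius $r>0$ is \emph{admissible} if $r\le\sqrt\alpha\,s^2\sigma_K/500$ and every $p\in\X$ with $\nm{p-\xs}\le r$ satisfies
\begin{equation}\label{eq:adm}
\max\big\{\nm{G\Pi_p^\perp\xs}_2,\ \nm{G\Pi_\star^\perp p}_2\big\}\le\frac{\bar\mu}{200}\nm{p-\xs}.
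\end{equation}
When $\bar\mu>0$, the associated \emph{effective noise level} is
\begin{equation}\label{eq:omega}
\omega:=\min\Big\{\nm\epsilon_2,\ \ \frac2{\bar\mu}\sup_{p\in\X,\ \nm{p-\xs}\le r}\nm{\Pi_pG^*\epsilon}+\sqrt{\frac{2\tau}\gamma}\,\nm{G^*\epsilon}\Big\}.
\end{equation}
\end{definition}

Admissibility is not an extra hypothesis, since an admissible radius is available in closed form.

\begin{lemma}[An Explicit Radius]\label{lem:radius}
We have $\max\{\mu,\ \sqrt\alpha\,s\mu_\star/8\}\le\bar\mu\le\mu_\star$. If $\mu_\star>0$, the radius
\begin{equation}\label{eq:rstar}
r_\star:=\frac{\sqrt\alpha\,s^2}{2000}\,\frac{\mu_\star}{\nm G}\,\sigma_K
\end{equation}
is admissible for every step size.
\end{lemma}
\noindent\emph{See Section~\ref{s:radius} for the proof.}

We can now state the main result.

\begin{theorem}[Convergence of GCPGD under Tangent Injectivity]\label{th:2}
Let $\xs\in\X$ have rank $K$, let $y=G\xs+\epsilon$, and suppose that $\mu_\star>0$. Let $r$ be any admissible radius, for instance $r_\star$. If
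\[
\nm{x_0-\xs}\le0.99\,r\qquad\text{and}\qquad\omega\le\bar\mu r/8,
\]
then the following hold for Algorithm~\ref{alg}.
\begin{enumerate}
\item \emph{Invariance:} All the points $x_k$ and $v_{k+1}$, and all inner Cadzow iterates, lie within distance $1.3\,r$ of $\xs$.
\item \emph{Linear Convergence:} For every $k\ge0$,
\begin{equation}\label{eq:main}
\nm{x_k-\xs}\le1.01\,\big(1-\tfrac32\tau\bar\mu^2\big)^{k/2}\nm{x_0-\xs}+\frac{8\,\omega}{\bar\mu}.
\end{equation}
\item \emph{Stability of Minimizers:} If $\bar x$ minimizes $\nm{Gx-y}_2$ among the fixed points of $H_n$ within distance $r$ of $\xs$, then $\bar x\in\X$ and $\nm{\bar x-\xs}\le2.02\,\nm\epsilon_2/\mu_\star$.
\end{enumerate}
\end{theorem}
\noindent\emph{See Section~\ref{s:th2} for the proof.}

When $\mu>0$, the theorem of~\cite{besson} gives the rate $\tilde q=\frac12\big(1+\sqrt{1-2\tau\mu^2}\big)$ and the floor $8\nm G\nm\epsilon_2/\mu^2$. Since $\tilde q^2\ge1-\frac32\tau\mu^2$ and $\bar\mu\ge\mu$, the rate in~\eqref{eq:main} is at most $\tilde q$. Since $\omega\le\nm\epsilon_2$, our floor is smaller by at least the condition number $\nm G/\mu$.

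\begin{remark}[$2K$ Samples Suffice]
Consider irregular time sampling, $G_{l,m}=e^{2\pi\mathrm im\theta_l}$, with independent uniform $\theta_l$. A nonzero trigonometric polynomial has finitely many zeros. Each new sample therefore almost surely lowers the dimension of $\T_\star\cap\ker G$ by one, until it reaches zero. Hence $\mu_\star>0$ almost surely once $L\ge2K$. This includes the dimensions $K=9$, $L=19$, $N\in\{37,55\}$ tested in~\cite{besson}, for which $\mu=0$.
\end{remark}

\begin{remark}[Small Relaxation]
Our radius decreases with $\alpha$. However, if $\mu>0$ and $\alpha\sqrt n\le\tau\mu^2$, no localization is needed. Let $\delta_j$ be the distance from $H_j(v)$ to $\mathcal H_K$, with $H_0(v)=v$. Pythagoras' theorem gives $\nm{H_{j+1}(v)-H_j(v)}^2\le\delta_j^2-\delta_{j+1}^2$, so $\nm{H_n(v)-v}\le\sqrt n\,\nm{v-\xs}$ for every $v$. Hence
$\nm{x_{k+1}-\xs}\le(1+\tau\mu^2)\big[(1-2\tau\mu^2)\nm{x_k-\xs}+2\tau\nm G\nm\epsilon_2\big]$.
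For every $x_0$ and $\epsilon$ it follows that
$\nm{x_k-\xs}\le(1-\tau\mu^2)^k\nm{x_0-\xs}+3\nm G\nm\epsilon_2/\mu^2$.
\end{remark}

The factor $\mu_\star/\nm G$ in~\eqref{eq:rstar} cannot be avoided for general $G$, but it is often pessimistic. For $G=I$, the norm $\nm G$ is attained at the corners of the Toeplitz matrix, while~\eqref{eq:adm} tests $G$ only in the directions in which $\X$ bends. We now exploit this for Dirac streams.

For $\xs$ as in~\eqref{eq:model}, let $\amin:=\min_k|a_k|$ and let $\Delta$ be the smallest wrap-around distance between two locations, with $\Delta:=1$ if $K=1$. Define $V\in\C^{N\times K}$ by $V_{m,k}:=z_k^m$, and $D:=\operatorname{diag}(m/M)_{|m|\le M}$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{lemma}[Conditioning of Separated Streams]\label{lem:sep}
There is an absolute constant $C_0$ such that, if $P=M$ and $M\Delta\ge C_0$, then
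\[
s\ge\tfrac12,\qquad \tfrac12M\amin\le\sigma_K\le(M+1)\amin,\qquad \nm V_2^2\le2N,
\]
and $\nm{[V,\,DV]\,\theta}\ge cM\nm\theta_2$ for all $\theta\in\C^{2K}$.
\end{lemma}
\noindent\emph{See Section~\ref{s:sep} for the proof.}

\begin{corollary}[Basin for Separated Streams]\label{cor:sep}
In the setting of Lemma~\ref{lem:sep}, let $G$ be any matrix with $\mu_\star>0$, and put
\[
b:=\sup_{j\ge0}\nm{GD^jV}_2,\qquad\kappa:=\frac b{M\mu_\star},\qquad\varrho:=2\tau\nm{G\Gamma^{-1/2}}_F^2 .
\]
Then the radius $r=c\sqrt\alpha\,\sigma_K/\kappa$ is admissible. If the noise is random with $\mathbb E\,\epsilon\epsilon^H=\varsigma^2I$, then
\[
\mathbb E\,\omega\le C\alpha^{-1/2}\varsigma\,\big(\kappa\sqrt K+\sqrt\varrho\big).
\]
\end{corollary}
\noindent\emph{See Section~\ref{s:corsep} for the proof.}

The restricted condition number $\kappa$ is bounded for denoising and for random Fourier sampling.

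\begin{corollary}[Denoising and Random Fourier Sampling]\label{cor:fourier}
For $\alpha\in(0,1]$ and $\eta\in(0,1)$ there are constants $c_1,c_2,C_1>0$, depending only on $(\alpha,\eta)$, with the following property. In the setting of Lemma~\ref{lem:sep}, suppose that either $G=I$ and $L=N$, or $G$ consists of $L$ independent uniformly drawn rows of $I$, with $C_1K\ln(2K)\le L\le N$. Let $\epsilon$ be white Gaussian noise of variance $\varsigma^2$, real or circular and independent of $G$, with
\[
\varsigma\le c_2\,\amin\sqrt{L/(K+\ln N)} .
\]
Then, with probability at least $1-\eta$, the following hold.
\begin{enumerate}
\item Every $x_0$ with $\nm{x_0-\xs}\le c_1\sigma_K$ yields, for all $n$ and $k$,
\[
\nm{x_k-\xs}\le1.01\Big(1-\frac{c_1\tau L}{M^2}\Big)^{k}\nm{x_0-\xs}+C_1M\varsigma\sqrt{\frac{K+\ln N}L}.
\]
\item The point $x_0=H_1\big(\frac NLG^Hy\big)$ lies in this ball, provided that $\varsigma\le c_2\,\amin\sqrt{L/(K\ln N)}$ and, in the random case, $L\ge C_1K(\nm a_2/\amin)^2\ln N$.
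\end{enumerate}
\end{corollary}
\noindent\emph{See Section~\ref{s:fourier} for the proof.}

The relative radius $c_1$ does not depend on $N$, $K$, the sampling ratio, the dynamic range, the step size or the number of cycles. Part~2 uses the usual one-step thresholding start~\cite{cai}, and we do not claim that its sample count improves on those known for other algorithms.

For $G=I$, \cite[Cor.~3]{besson} assumes $r_0\gtrsim\sigma_K$ and asserts an error of order $\varsigma N$ when $\varsigma\lesssim\amin$. Corollary~\ref{cor:fourier} needs no assumption on $r_0$. It gives an error of order $\varsigma\sqrt{N(K+\ln N)}$, from a computable start, when $\varsigma\lesssim\amin\sqrt{N/(K\ln N)}$. Its separation constant $C_0$ is larger than the one in~\cite{besson}. Theorem~\ref{th:2} itself requires no separation.

\section{Sharpness}
\label{sec:sharp}

We test the theory against exact lower bounds. The first result holds for every instance.

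\begin{proposition}[Hypothesis, Rate and Floor]\label{prop:rate}
Let $\xs\in\X$ have rank $K$.
\begin{enumerate}
\item Let $\epsilon=0$. Suppose that $\nm{x_k-\xs}\le C'q^k\nm{x_0-\xs}$ for some $C',q\ge0$, all $k$, and all $x_0$ near $\xs$. Then $q\ge1-2\tau\mu_\star^2$. In particular, $q<1$ forces $\mu_\star>0$.
\item If $\mu_\star>0$, there are nonzero noise vectors $\epsilon\to0$ for which GCPGD has a fixed point at distance $(1+o(1))\nm\epsilon_2/\mu_\star$ from $\xs$.
\end{enumerate}
\end{proposition}

By Lemma~\ref{lem:radius}, the contraction per step and the worst-case floor in~\eqref{eq:main} are thus optimal up to factors that depend only on $\alpha s^2$. The second result concerns the radius.

\begin{proposition}[Radius]\label{prop:radius}
Let $K=1$, $P=M\ge C_0$ and $\xs_m=1$ for all $m$. The following hold for every $0<\delta\le c\,\sigma_K$.
\begin{enumerate}
\item There is a matrix $G$ with $\nm G=1$, $c\delta/\sigma_K\le\mu_\star\le C\delta/\sigma_K$ and $\kappa\le2/\mu_\star$ such that noiseless GCPGD has a fixed point at distance $\delta$ from $\xs$, for all $n,\alpha,\tau$.
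\item There is a point $v$ with $0<\nm{v-\xs}\le\delta$ and $\nm{H_1(v)-\xs}\ge(1+c\delta^2/\sigma_K^2)\nm{v-\xs}$.
\end{enumerate}
\end{proposition}
\noindent\emph{Both propositions are proved in Section~\ref{s:sharp}.}

By part~1, neither $\sigma_K\mu_\star/\nm G$ in~\eqref{eq:rstar} nor $\sigma_K/\kappa$ in Corollary~\ref{cor:sep} can be enlarged by more than a constant factor in general.

Part~2 shows that the radius $r_0$ of \cite[Lemma~2]{besson}, on which the denoiser expands by at most $1+\varepsilon$, is $O(\sigma_K\sqrt\varepsilon)$ as $\varepsilon\to0$. For $G=I$, the proof of \cite[Th.~2]{besson} takes $\varepsilon=O(1/(\alpha M))$. For fixed $\alpha$, its basin in this example therefore has radius $O(\sigma_K/\sqrt N)$. The basin of Corollary~\ref{cor:fourier} is larger by a factor of order at least $\sqrt N$.

\section{Conclusion}
\label{sec:conclusion}

GCPGD converges locally at a linear rate exactly when the measurements are injective on the tangent space of the rank variety. Measuring the error along and across the variety removes the expansion of the denoiser and leads to an explicit basin. For separated Diracs under full or random Fourier sampling, its radius is a fixed fraction of $\sigma_K$.

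We have not optimized the numerical constants or the dependence on $\alpha$ and $s$. In the presence of noise we bound the iterates, as \cite[Th.~2]{besson} does, but we do not prove that they converge to a single point. It would also be useful to reach the basin of Corollary~\ref{cor:fourier} with an initializer that needs only $O(K\log N)$ samples.

\clearpage
\begin{center}\Large\bfseries Supplementary Material\end{center}
\renewcommand{\thesection}{S.\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section{Proof of Lemma~\ref{lem:tangent} (Tangent Space)}
\label{s:tangent}

We first record two standard estimates (cf.~\cite{wei}). For matrices $Y,Z$ of rank $K$,
\begin{equation}\label{eq:rank}
\nm{Q_ZY}\le\frac{\nm{Y-Z}^2}{\sigma_K(Y)},\qquad\nm{Q_Z-Q_Y}\le\frac{2\nm{Y-Z}}{\sigma_K(Y)} .
\end{equation}
The first follows from $Q_ZY=Q_Z\big((Y-Z)Y^\dagger(Y-Z)\big)$. For the second, projectors of equal rank satisfy
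$\nm{\mathsf C_Y-\mathsf C_Z}_2=\nm{(I-\mathsf C_Z)\mathsf C_Y}_2=\nm{(I-\mathsf C_Z)(Y-Z)Y^\dagger}_2$, and the row projectors are treated in the same way.

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
Let $S_i$ be the space of binary forms of degree $i$, which has dimension $i+1$. Regard $x\in\C^N$ as a linear functional $\ell_x$ on $S_{N-1}$. Up to the order of its columns, the Toeplitz matrix of $x$ represents the bilinear form $(f,g)\mapsto\ell_x(fg)$ on $S_{N-P-1}\times S_P$.
We use Sylvester's structure theorem~\cite[Sec.~1.3]{iarrobino}: if this form has rank $K<\min(N-P,P+1)$, there is a nonzero $q\in S_K$ such that its left and right kernels are $qS_{N-P-1-K}$ and $qS_{P-K}$.

Apply this to $p$. The equation $Q_ph=0$ says that the form of $h$ vanishes on the product of the two kernels, that is, $\ell_h(q^2S_{N-1-2K})=0$. Hence $\dim\T_p=N-(N-2K)=2K$. By~\eqref{eq:rank}, every velocity at $p$ of a curve in $\X$ belongs to $\T_p$.

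For the converse, let $q'$ range over an affine hyperplane of $S_K$ that contains $q$ but not $0$. The pairs $(q',x)$ with $\ell_x(q'S_{N-1-K})=0$ form a vector bundle of rank $K$ over this hyperplane, and so a complex manifold of dimension $2K$. This manifold contains $(q,p)$. The map $(q',x)\mapsto x$ sends it into $\X$, because the right kernel of $x$ contains $q'S_{P-K}$.

If $(\dot q,0)$ is a tangent vector at $(q,p)$, then $\ell_p(\dot qS_{N-1-K})=0$. Thus $\dot qS_{P-K}\subseteq qS_{P-K}$. Testing with a form coprime to $q$ gives $\dot q\in\C q$, and so $\dot q=0$ by the choice of hyperplane. The differential of the map is therefore injective, and its image is a $2K$-dimensional space of velocities.
\end{proof}

\section{Proof of Lemma~\ref{lem:geom} (Local Geometry)}
\label{s:geom}

\begin{proof}
\emph{(1)} Weyl's inequality gives $\sigma_K(p)\ge0.95\,\sigma_K$. By Lemma~\ref{lem:tangent}, $s(p)$ is the $(2K+1)$-th smallest singular value of the restriction of $Q_p$ to $\mathbb T_P$. Weyl's inequality and~\eqref{eq:rank} then give $|s(p)-s|\le2\nm{p-\xs}/\sigma_K\le s/10$.
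Consequently $\nm{\Pi_p^\perp h}\le\nm{Q_ph}/(0.9s)$ for all $h\in\C^N$. Apply this to $h=p'$, and to $h\in\T_{p'}$, for which $Q_ph=(Q_p-Q_{p'})h$. With~\eqref{eq:rank} and $1/(0.9\cdot0.95)<1.2$, we obtain~\eqref{eq:curv}.

\emph{(2)} This is the usual expansion of the truncated SVD (cf.~\cite{vusvd}). The matrix $Z:=\Pi_{\mathcal H_K}(p+h)$ has rank $K$ and satisfies $\nm{Z-p}\le2\nm h$ and $p+h-Z=Q_Z(p+h)$. Therefore
\[
Z-p-(h-Q_ph)=-Q_Zp+(Q_p-Q_Z)h .
\]
By~\eqref{eq:rank}, the right side has norm at most $8\nm h^2/\sigma_K(p)$. Applying $\Pi_{\mathbb T_P}$ gives~\eqref{eq:lin}.

\emph{(3)} Let $p'$ be any nearest point of the closed set $\X$ to $x$, and let $w':=x-p'$. Then $\nm{w'}\le R/40$, so $p'\in\mathcal N$, and $w'\perp\T_{p'}$ by Lemma~\ref{lem:tangent}. For $p\in\mathcal N$ we have $\delta=\nm{p-p'}\le R/10$, and~\eqref{eq:curv} yields
\[
\delta\le\nm{\Pi_p(x-p)}+\nm{\Pi_pw'}+\nm{\Pi_p^\perp p'}\le\nm{\Pi_p(x-p)}+0.06\,\delta+0.12\,\delta .
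\]
This proves~\eqref{eq:foot}. Taking for $p$ a second nearest point proves uniqueness. Finally,
$\nm{x-\xs}^2-e(x)^2=-2\re\ip{w'}{\Pi_{p'}^\perp\xs}$, and~\eqref{eq:equiv} follows from~\eqref{eq:curv}.
\end{proof}

\section{Proof of Theorem~\ref{th:1} (Exact Quasi-Nonexpansiveness)}
\label{s:th1}

\begin{proof}
Put $\rho:=s^2\sigma_K/200$, $v_0:=v$ and $v_{j+1}:=H_1(v_j)$. Write $p_j:=\pi(v_j)$, $w_j:=v_j-p_j$ and $d_j:=\nm{w_j}$.

\emph{One cycle.} Suppose that $v_j\in\mathcal B$ and $e(v_j)\le\rho$. By~\eqref{eq:lin}, the vector $v_{j+1}-p_j$ differs from $A_{p_j}w_j$ by at most $8.5\,d_j^2/\sigma_K$. The vector $A_{p_j}w_j$ is orthogonal to $\T_{p_j}$ and has norm at most $(1-0.81s^2)d_j$. Hence $\nm{v_{j+1}-p_j}\le(1-0.75s^2)d_j$. In particular $\nm{v_{j+1}-\xs}\le2\rho$, so $v_{j+1}\in\mathcal B$. Using also~\eqref{eq:foot}, we get
\begin{equation}\label{eq:cycle}
d_{j+1}^2\le(1-0.9s^2)\,d_j^2,\qquad\nm{p_{j+1}-p_j}\le12\,d_j^2/\sigma_K\le0.06\,\rho .
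\end{equation}
It follows that
$\nm{p_{j+1}-\xs}^2-\nm{p_j-\xs}^2\le2.06\,\rho\cdot12\,d_j^2/\sigma_K\le0.13\,s^2d_j^2$.
Thus $e(v_{j+1})\le e(v_j)$, and by induction~\eqref{eq:cycle} holds for all $j$.

\emph{Summation.} Let $\Sigma:=\sum_{j<n}d_j^2$ and $\delta:=\nm{p_n-p_0}$. Summing~\eqref{eq:cycle} gives
\[
d_n^2\le d_0^2-0.9\,s^2\Sigma,\qquad\delta\le12\,\Sigma/\sigma_K\le\rho/15,
\]
where the last step uses $\Sigma\le\rho^2/(0.9s^2)$. Therefore
\[
\nm{v_n-p_0}^2\le(d_n+\delta)^2\le d_n^2+2.07\,\rho\,\delta\le d_0^2-0.77\,s^2\Sigma .
\]
By~\eqref{eq:curv}, we also have $\nm{\Pi_{p_0}(v_n-p_0)}\le\delta+\nm{\Pi_{p_0}w_n}\le(1+2.4\rho/R)\delta\le1.012\,\delta$.

\emph{Relaxation.} Since $x^+-p_0=(1-\alpha)w_0+\alpha(v_n-p_0)$, convexity gives
\[
\nm{x^+-p_0}^2\le d_0^2-0.77\,\alpha s^2\Sigma .
\]
Hence $x^+\in\mathcal B$, and $d(x^+)^2$ obeys the same bound. By~\eqref{eq:foot} and $\Pi_{p_0}w_0=0$,
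\[
\nm{\pi(x^+)-p_0}\le1.35\,\alpha\delta\le\min\{16.2\,\alpha\Sigma/\sigma_K,\ 0.09\,\rho\}.
\]
Thus $\nm{\pi(x^+)-\xs}^2-\nm{p_0-\xs}^2\le2.09\,\rho\cdot16.2\,\alpha\Sigma/\sigma_K\le0.17\,\alpha s^2\Sigma$.
Adding the two estimates gives $e(x^+)^2\le e(v)^2-0.6\,\alpha s^2\Sigma$. As $\Sigma\ge d_0^2$, this proves~\eqref{eq:fejer}. If $H_n(v)=v$, then~\eqref{eq:fejer} forces $d(v)=0$. Conversely, $H_n$ fixes every point of $\X$.
\end{proof}

\section{Proof of Lemma~\ref{lem:radius} (An Explicit Radius)}
\label{s:radius}

\begin{proof}
The bounds $\mu\le\bar\mu\le\mu_\star$ are immediate from~\eqref{eq:mu}. Let $B:=\sqrt{2\tau}\,G$, so that $\nm B\le1$ and $2\tau\mu_\star^2\le1$. For any $u$, with $w:=\Pi_\star^\perp u$,
\[
2\tau\mu_\star^2\nm u^2\le\nm{B\Pi_\star u}_2^2+\nm w^2\le2\nm{Bu}_2^2+3\nm w^2\le\frac3\gamma\big(\nm{Bu}_2^2+\gamma\nm w^2\big).
\]
Hence $\bar\mu^2\ge\gamma\mu_\star^2/3\ge\alpha s^2\mu_\star^2/64$.
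By~\eqref{eq:curv}, the left side of~\eqref{eq:adm} is at most $1.2\nm G\nm{p-\xs}^2/R$ for $p\in\mathcal N$. So a radius $r\le\sqrt\alpha\,s^2\sigma_K/500$ is admissible as soon as $r\le R\bar\mu/(240\nm G)$. The radius $r_\star$ satisfies both inequalities.
\end{proof}

\section{Proof of Theorem~\ref{th:2} (Convergence of GCPGD)}
\label{s:th2}

\begin{proof}
Set
\[
B:=\sqrt{2\tau}\,G,\quad\beta:=\alpha s^2=20\gamma,\quad\lambda:=2\tau\bar\mu^2,\quad\xi:=2\tau G^*\epsilon,\quad\zeta:=\sqrt{2\tau}\,\omega .
\]
Then $\nm B\le1$, $\lambda\le1$, $r/R\le\sqrt\beta/500$ and $\zeta\le\sqrt\lambda\,r/8$. By~\eqref{eq:equiv},
\begin{equation}\label{eq:close}
0.9975\,e(x)\le\nm{x-\xs}\le1.0025\,e(x)\qquad\text{if }x\in\mathcal B\text{ and }d(x)\le r .
\end{equation}
In particular $e(x_0)\le r$.

Consider an iterate $x=x_k\in\mathcal B$ with $e:=e(x)\le r$, and write $v:=v_{k+1}$ and $x^+:=x_{k+1}$. We show that $x^+\in\mathcal B$ and
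\begin{equation}\label{eq:rec}
e(x^+)^2\le\big(1-\tfrac34\lambda\big)e^2+42\,\zeta^2 .
\end{equation}
We decompose the error at the current nearest point $p:=\pi(x)$:
\[
w:=x-p,\qquad t:=\Pi_p(p-\xs),\qquad\nu:=\Pi_p^\perp\xs,\qquad u:=t+w .
\]
Then $p-\xs=t-\nu$, $x-\xs=u-\nu$ and $e^2=\nm u^2+\nm\nu^2$. Define
\[
J:=\big(\nm{Bu}_2^2+\gamma\nm w^2\big)^{1/2}.
\]

\emph{Step 1: $J$ controls the error.} Let
\[
u':=x-\xs-\Pi_\star^\perp p=\Pi_\star(p-\xs)+w=u-\nu-\Pi_\star^\perp p .
\]
The first expression, with~\eqref{eq:curv} and~\eqref{eq:close}, gives $\nm{u'}\ge0.995\,e$. The second gives $\nm{\Pi_\star^\perp u'}\le\nm w$. The third, with~\eqref{eq:adm}, gives $\nm{Bu'}_2\le\nm{Bu}_2+\sqrt\lambda\,e/100$. By the definition of $\bar\mu$, we conclude that $\sqrt\lambda\nm{u'}\le J+\sqrt\lambda\,e/100$. Hence
\begin{equation}\label{eq:coer}
J\ge0.985\sqrt\lambda\,e,\qquad\nm{B\nu}_2\le\sqrt\lambda\,e/200\le J/197 .
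\end{equation}

\emph{Step 2: the gradient.} We claim that $\nm\xi\le\zeta$ and $|\ip u\xi|\le\zeta J$. If $\omega=\nm\epsilon_2$, this follows from $\xi=B^*(\sqrt{2\tau}\,\epsilon)$. Otherwise,~\eqref{eq:omega} gives $\zeta\ge2\nm{\Pi_p\xi}/\sqrt\lambda+\nm\xi/\sqrt\gamma$. The claim then follows from
\[
|\ip u\xi|\le\nm t\nm{\Pi_p\xi}+\nm w\nm\xi,\qquad\nm t\le e\le2J/\sqrt\lambda,\qquad\nm w\le J/\sqrt\gamma .
\]
Let $g:=x-v=B^*Bu-B^*B\nu-\xi$ and $\varphi:=J/197+\zeta$. By the claim and~\eqref{eq:coer},
\begin{equation}\label{eq:g}
\re\ip ug\ge\nm{Bu}_2^2-\varphi J,\qquad\nm g\le\nm{Bu}_2+\varphi .
\end{equation}
Both $B^*B$ and $I-B^*B$ have norm at most one. So $\nm g$ and $\nm{v-\xs}$ are at most $\nm{x-\xs}+\zeta\le1.13\,r$. Thus $v\in\mathcal B$ and $e(v)\le1.2\,r$, and Theorem~\ref{th:1} applies to $v$.

\emph{Step 3: the gradient step in the curved error.} Let $p':=\pi(v)$, $w':=v-p'$ and $\delta:=\nm{p'-p}$. Since $\Pi_p(v-p)=-\Pi_pg$, inequality~\eqref{eq:foot} gives $\delta\le\frac43\nm g\le2r$. We have
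\[
p'-\xs=(p'-p+t)-\nu,\qquad u-g=(p'-p+t)+w' .
\]
Expanding both squared norms and using $t\perp\nu$ gives the identity
\[
e(v)^2=\nm{u-g}^2+\nm\nu^2-2\re\ip{p'-p}\nu-2\re\ip{p'-p+t}{w'} .
\]
Now $\nu\perp\T_p$, $w'\perp\T_{p'}$, $t\in\T_p$ and $\nm\nu,\nm t\le r$. Hence~\eqref{eq:curv} yields
\[
|\ip{p'-p}\nu|\le\frac{1.2\,\delta^2r}R,\qquad
|\ip{p'-p+t}{w'}|\le\frac{1.2\,\delta^2+2.4\,\delta r}R\,d(v)\le\frac{4.8\,\delta r}R\,d(v).
\]
The last two terms of the identity therefore contribute at most
\[
\frac rR\big(5\nm g^2+13\nm g\,d(v)\big)\le0.023\,\nm g^2+0.013\,\beta\,d(v)^2,
\]
where we used $r/R\le\sqrt\beta/500$ and $2\sqrt\beta\,\nm g\,d(v)\le\nm g^2+\beta d(v)^2$. Together with Theorem~\ref{th:1}, this gives $x^+\in\mathcal B$ and
\begin{equation}\label{eq:step}
e(x^+)^2\le e^2-2\re\ip ug+1.023\,\nm g^2-0.487\,\beta\,d(v)^2 .
\end{equation}

\emph{Step 4: the recursion.} The distance to $\X$ is $1$-Lipschitz, so $\nm w\le d(v)+\nm g$. Hence
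\[
\gamma\nm w^2\le\tfrac\beta{20}\big(9\,d(v)^2+\tfrac98\nm g^2\big)\le0.45\,\beta\,d(v)^2+0.057\,\nm g^2 .
\]
Inserting this and~\eqref{eq:g} into~\eqref{eq:step}, we obtain
\begin{align*}
e(x^+)^2-e^2&\le-2\nm{Bu}_2^2+2\varphi J-\gamma\nm w^2+1.08\,(\nm{Bu}_2+\varphi)^2\\
&\le-0.92\,J^2+4.16\,\varphi J+1.08\,\varphi^2\\
&\le-0.89\,J^2+4.2\,\zeta J+1.1\,\zeta^2\\
&\le-0.78\,J^2+42\,\zeta^2 .
\end{align*}
Since $0.78\cdot0.985^2>3/4$, inequality~\eqref{eq:coer} gives~\eqref{eq:rec}.

\emph{Parts 1 and 2.} As $42\,\zeta^2\le\frac34\lambda r^2$, inequality~\eqref{eq:rec} implies $e(x^+)\le r$. By induction it holds at every step. The points $x_k$ and $v_{k+1}$ have curved error at most $1.2\,r$, and so do the inner iterates, by Theorem~\ref{th:1} with $\alpha=1$. Part~1 now follows from~\eqref{eq:equiv}. Iterating~\eqref{eq:rec} gives
\[
e(x_k)^2\le\big(1-\tfrac34\lambda\big)^ke(x_0)^2+56\,\zeta^2/\lambda .
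\]
Since $\zeta^2/\lambda=\omega^2/\bar\mu^2$, taking square roots and using~\eqref{eq:close} proves~\eqref{eq:main}.

\emph{Part 3.} Theorem~\ref{th:1} shows that $\bar x\in\X$. Comparing with the feasible point $\xs$ gives $\nm{G(\bar x-\xs)}_2\le2\nm\epsilon_2$. On the other hand, \eqref{eq:curv}, \eqref{eq:adm} and $\bar\mu\le\mu_\star$ give
\[
\nm{G(\bar x-\xs)}_2\ge\mu_\star\nm{\Pi_\star(\bar x-\xs)}-\nm{G\Pi_\star^\perp\bar x}_2\ge(1-0.0024-0.005)\,\mu_\star\nm{\bar x-\xs}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:sep} (Conditioning of Separated Streams)}
\label{s:sep}

We use the large sieve and its lower counterpart~\cite{montgomery,moitra}. For an interval $I$ of integers, the Vandermonde matrix $W_I=(z_k^l)_{l\in I,\,k\le K}$ satisfies
\begin{equation}\label{eq:sieve}
(|I|-1-1/\Delta)\nm\theta_2^2\le\nm{W_I\theta}_2^2\le(|I|-1+1/\Delta)\nm\theta_2^2 .
\end{equation}

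\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Take $C_0\ge100$, and in this proof write $m:=M+1$ and $W:=W_{\{0,\dots,M\}}$. The Toeplitz matrix of $h$ is $(h_{i-j})_{0\le i,j\le M}$, so $\Gamma_{ll}=m-|l|$. The matrix of $\xs$ is $W\operatorname{diag}(a)W^H$. The bound on $\nm V_2$ and the lower bound on $\sigma_K$ follow from~\eqref{eq:sieve}; the latter is \cite[Lemma~4]{besson}. Removing the weakest Dirac lowers the rank, so $\sigma_K\le m\,\amin$.

\emph{The angle.} For $h\in\C^N$ and $0\le i\le M$, put $F_k(i):=\sum_{l=i-M}^ih_lz_k^{-l}$. Let $H$ be the Toeplitz matrix of $h$. Then $|(HW)_{ik}|=|F_k(i)|$ and $|(W^HH)_{kj}|=|F_k(M-j)|$. Both $\mathsf C_{\xs}$ and $\mathsf R_{\xs}$ project onto the range of $W$, so
\begin{equation}\label{eq:angle}
\nm h^2-\nm{Q_{\xs}h}^2\le\nm{\mathsf C_{\xs}H}^2+\nm{H\mathsf R_{\xs}}^2\le\frac2{m-1-1/\Delta}\sum_{i=0}^M\sum_k|F_k(i)|^2 .
\end{equation}
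Let $i_0:=\lfloor m/4\rfloor$. Restrict $h$ to the subspace, of codimension at most $2K$, on which $F_k(i_0)=F_k(M-i_0)=0$ for all $k$.

For $i\le M/2$, let $I_i$ be the set of integers $l$ with $\min(i,i_0)<l\le\max(i,i_0)$. Then $|I_i|\le(m+1)/4$, and
\[
F_k(i)=\pm\sum_{l\in I_i}\big(h_lz_k^{-l}-h_{l-m}z_k^{m-l}\big).
\]
The upper bound in~\eqref{eq:sieve}, applied to the adjoint, and the inequality $|f-g|^2\le4|f|^2+\frac43|g|^2$ give
\[
\sum_k|F_k(i)|^2\le\Big(\frac m4+\frac1\Delta\Big)\sum_{l\in I_i}\Big(4|h_l|^2+\frac43|h_{l-m}|^2\Big).
\]
For $1\le l\le M/2$, let $n_l$ be the number of indices $i\le M/2$ with $l\in I_i$. If $l\le i_0$, then $n_l=l\le m/4$. If $l>i_0$, then $n_l\le\frac{m+1}2-l$ and $4l\ge m+1$. In both cases $n_l\le\min\{l,\frac{m+1}2-l\}$. Averaging these two bounds with weights $\frac13$ and $\frac23$ gives
\[
n_l\le\frac{m+1-l}3\le\Big(1+\frac2m\Big)\frac{m-l}3 .
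\]
We use this bound for the coefficient of $|h_l|^2$, and $n_l\le l$ for that of $|h_{l-m}|^2$:
\[
\sum_{i\le M/2}\sum_k|F_k(i)|^2\le\frac43\Big(1+\frac2m\Big)\Big(\frac m4+\frac1\Delta\Big)\sum_{1\le l\le M/2}\big((m-l)|h_l|^2+l\,|h_{l-m}|^2\big).
\]
The weights on the right are exactly those of $\Gamma$. The substitution $(h_l,z_k)\mapsto(h_{-l},\bar z_k)$ replaces $F_k(i)$ by $F_k(M-i)$. It gives the same estimate for $i\ge M/2$, involving a disjoint set of coordinates of $h$. The right side of~\eqref{eq:angle} is therefore at most
\[
\frac23\cdot\frac{1.02\cdot1.04}{0.98}\,\nm h^2\le\frac34\nm h^2 .
\]
So $\nm{Q_{\xs}h}\ge\nm h/2$ on a subspace of codimension at most $2K$. Since $s$ is the $(2K+1)$-th smallest singular value of $Q_{\xs}$ on $\mathbb T_P$, the min--max principle gives $s\ge1/2$.

\emph{The frame bound.} Fix a smooth, even, nonzero function $\psi$ with $0\le\psi\le1/2$ and support in $[-1/2,1/2]$. Then $\Gamma_{ll}\ge M\psi(l/M)$. For $\psi_j(u):=u^j\psi(u)$, $j=0,1,2$, Poisson summation gives
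\[
\frac1M\sum_l\psi_j(l/M)e^{-2\pi\mathrm ilt}=\sum_{i\in\mathbb Z}\widehat{\psi_j}\big(M(t+i)\big).
\]
This equals $\int\psi_j+O(M^{-2})$ at $t=0$, and it is $O((Mt)^{-2})$ for $0<|t|\le1/2$. Also $\int\psi_1=0$. Consider the Gram matrix of $[V,DV]$ for the weights $\psi(l/M)/M$. It differs from $\operatorname{diag}\big((\int\psi_0)I,(\int\psi_2)I\big)$ by a Hermitian matrix whose absolute row sums are $O\big(\sum_{i\ge1}(iM\Delta)^{-2}\big)=O(C_0^{-2})$. For $C_0$ large enough, its smallest eigenvalue is at least an absolute constant, which proves the bound.
\end{proof}

\section{Proof of Corollary~\ref{cor:sep} (Basin for Separated Streams)}
\label{s:corsep}

\begin{proof}
\emph{A chart.} For $\theta=(\theta^0,\theta^1)\in\C^K\times\C^K$, define
\[
\Phi(\theta)_m:=\sum_k(a_k+\theta^0_k)\,z_k^m\exp\Big(\frac mM\frac{\theta^1_k}{a_k}\Big).
\]
This is a sum of $K$ exponentials, so $\Phi(\theta)\in\X$. Moreover $\Phi(0)=\xs$ and $\Phi'(0)=[V,DV]$. Expanding the exponential gives
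\[
\Phi(\theta)=\sum_{j\ge0}D^jVf_j(\theta),\qquad f_j(\theta)_k:=\frac{a_k+\theta^0_k}{j!}\Big(\frac{\theta^1_k}{a_k}\Big)^j .
\]
The maps $f_j$ act coordinatewise. For $\nm\theta_2\le\amin/2$, their first and second derivatives have Euclidean operator norms at most $C2^{-j}$ and $C2^{-j}/\amin$, respectively. By Lemma~\ref{lem:sep}, $\nm{D^jVf}\le CM\nm f_2$, and by definition $\nm{GD^jVf}_2\le b\nm f_2$. Hence, for unit vectors $\theta',\theta''$,
\begin{equation}\label{eq:second}
\nm{\Phi''(\theta)[\theta',\theta'']}\le CM/\amin,\qquad\nm{G\Phi''(\theta)[\theta',\theta'']}_2\le Cb/\amin .
\end{equation}
By the frame bound and~\eqref{eq:second}, there is a ball $\Theta:=\{\nm\theta_2\le c\,\amin\}$ on which $\Phi(\theta)\in\mathcal N$ and
\[
cM\nm{\theta'}_2\le\nm{\Phi'(\theta)\theta'}\le CM\nm{\theta'}_2 .
\]
By Lemma~\ref{lem:tangent}, the range of $\Phi'(\theta)$ is then $\T_{\Phi(\theta)}$. So, for $\theta\in\Theta$, every $t\in\T_{\Phi(\theta)}$ can be written as
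\begin{equation}\label{eq:expand}
t=\sum_{j\ge0}D^jVg_j\quad\text{with}\quad\nm{g_j}_2\le\frac{C2^{-j}}M\nm t,\qquad\text{and hence}\qquad\nm{Gt}_2\le\frac{Cb}M\nm t .
\end{equation}
In particular $\kappa\ge c$.

\emph{The chart covers a ball of $\X$.} Let $p\in\X$ with $\delta:=\nm{p-\xs}\le c\,\sigma_K$. View $\Phi'(0)$ as a bijection onto $\T_\star$, and consider the map
\[
\theta\mapsto\theta+\Phi'(0)^{-1}\Pi_\star\big(p-\Phi(\theta)\big).
\]
By~\eqref{eq:second}, it is $\frac12$-Lipschitz on $\Theta$ if the constant defining $\Theta$ is small enough. It sends $0$ to a vector of norm at most $C\delta/M$. If the constant in $\delta\le c\,\sigma_K$ is small enough, it therefore has a fixed point $\theta\in\Theta$ with $\nm\theta_2\le C\delta/M$. The point $p':=\Phi(\theta)\in\mathcal N$ satisfies $\Pi_\star(p'-p)=0$. By~\eqref{eq:curv},
\[
\nm{p'-p}=\nm{\Pi_\star^\perp(p'-p)}\le\nm{\Pi_\star^\perp\Pi_p}\nm{p'-p}+\nm{\Pi_p^\perp p'}\le0.24\,\nm{p'-p}.
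\]
Hence $p=\Phi(\theta)$.

\emph{Admissibility.} Taylor's formula at $0$ and~\eqref{eq:second} give $p-\xs=\Phi'(0)\theta+h$, where
\[
\nm h\le C\delta^2/\sigma_K,\qquad\nm{Gh}_2\le C(b/M)\,\delta^2/\sigma_K .
\]
Since $\Pi_\star^\perp p=h-\Pi_\star h$, estimate~\eqref{eq:expand} yields $\nm{G\Pi_\star^\perp p}_2\le C\kappa\mu_\star\delta^2/\sigma_K$. Taylor's formula at $\theta$ gives the same bound for $\nm{G\Pi_p^\perp\xs}_2$. By Lemmas~\ref{lem:radius} and~\ref{lem:sep}, $\bar\mu\ge\sqrt\alpha\,\mu_\star/16$. As $\kappa$ and $s$ are bounded below, $r=c\sqrt\alpha\,\sigma_K/\kappa$ is admissible for a small absolute constant $c$.

\emph{Noise.} We have $\nm{\Pi_pG^*\epsilon}=\sup\{|\epsilon^HGt|:t\in\T_p,\ \nm t=1\}$. By~\eqref{eq:expand}, uniformly over $p\in\X$ with $\nm{p-\xs}\le r$,
\[
\nm{\Pi_pG^*\epsilon}\le\frac CM\sum_{j\ge0}2^{-j}\nm{(GD^jV)^H\epsilon}_2 .
\]
Each norm in the sum has expectation at most $\varsigma\nm{GD^jV}_F\le\varsigma b\sqrt K$. Also $\mathbb E\,2\tau\nm{G^*\epsilon}^2=\varsigma^2\varrho$ and $\gamma\ge\alpha/80$. Inserting these bounds into~\eqref{eq:omega} finishes the proof.
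\end{proof}

\section{Proof of Corollary~\ref{cor:fourier} (Denoising and Random Fourier Sampling)}
\label{s:fourier}

We use the following facts about independent $d\times d$ random matrices $X_l$ \cite[Ths.~4.1.1, 5.1.1, 6.1.1]{tropp}.
\begin{itemize}
\item Suppose that $0\preceq X_l\preceq R_0I$ and that $\sum_l\mathbb EX_l$ has extreme eigenvalues $\lambda_-\le\lambda_+$. Then the spectrum of $\sum_lX_l$ lies in $[\lambda_-/2,2\lambda_+]$, except with probability at most $2d\exp(-\lambda_-/(8R_0))$.
\item Suppose that $\mathbb EX_l=0$, $\nm{X_l}_2\le R_0$, and that $\sum_l\mathbb EX_lX_l^H$ and $\sum_l\mathbb EX_l^HX_l$ have norm at most $v$. Then $\mathbb E\nm{\sum_lX_l}_2\le\sqrt{2v\ln(2d)}+\frac13R_0\ln(2d)$. For fixed matrices multiplied by independent standard Gaussians, the bound holds without the term in $R_0$.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:fourier}]
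In this proof, constants may depend on $(\alpha,\eta)$. They are chosen so that each of the events below fails with probability at most $\eta/10$.

\emph{Bound on $\kappa$.} Let $U:=[V,DV]$. By Lemma~\ref{lem:sep} and $\Gamma\preceq(M+1)I$, the spectrum of $U^HU/N$ lies in $[c,C]$. The rows of $U$ have squared norm at most $2K$. By the first fact, the spectrum of $U^HG^HGU$ lies in $[cL,CL]$ when $L\ge C_1K\ln(2K)$. For $G=I$ this holds deterministically. Since $\nm{U\theta}\le CM\nm\theta_2$, we get $\mu_\star\ge c\sqrt L/M$. As $G^HG$ is diagonal, $b=\nm{GV}_2\le C\sqrt L$. Thus $\kappa\le C$.

\emph{Bound on $\varrho$.} We have $\varrho\le\nm{G\Gamma^{-1/2}}_F^2/\nm G^2$ and $\operatorname{tr}\Gamma^{-1}\le C\ln N$. For $G=I$ this gives $\varrho\le C\ln N$. In the random case, let $m_l$ be the sampled indices. Markov's inequality gives $\nm{G\Gamma^{-1/2}}_F^2\le C(L/N)\ln N$. For each integer $i\ge1$, the probability that all sampled weights $\Gamma_{m_lm_l}$ exceed $i$ is at most $\exp(-iL/N)$. Hence $\nm G^2\ge1/\min_l\Gamma_{m_lm_l}\ge cL/N$, and again $\varrho\le C\ln N$.

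\emph{Part 1.} By Corollary~\ref{cor:sep} and Markov's inequality, a radius $r=c\,\sigma_K$ is admissible and $\omega\le C\varsigma\sqrt{K+\ln N}$. Also $\bar\mu\ge c\sqrt L/M$, so $\bar\mu r\ge c\,\amin\sqrt L$. For small $c_1$ and $c_2$, Theorem~\ref{th:2} applies and gives the stated bound.

\emph{Part 2.} Let $Y$ be the Toeplitz matrix of $\frac NLG^Hy-\xs$. The rank-$K$ truncation of $\xs+Y$ differs from $\xs$ by a matrix of rank at most $2K$ and spectral norm at most $2\nm Y_2$. Hence $\nm{x_0-\xs}\le2\sqrt{2K}\,\nm Y_2$.

Let $E_m$ be the Toeplitz matrix of the $m$-th coordinate vector, so that $\nm{E_m}_2=1$. Then
\[
Y=\frac NL\sum_l\epsilon_lE_{m_l}+\sum_l\Big(\frac NL\,\xs_{m_l}E_{m_l}-\frac1L\,\xs\Big).
\]
Given $G$, the first sum is a Gaussian series with $v\le\varsigma^2N^2/L$. The second sum vanishes if $G=I$. Otherwise its terms are independent and centered, with $R_0\le2N\nm a_1/L$ and $v\le N\nm{Va}_2^2/L\le2N^2\nm a_2^2/L$. The second fact and Markov's inequality give
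\[
\nm{x_0-\xs}\le CN\sqrt K\Big(\varsigma\sqrt{\frac{\ln N}L}+\nm a_2\sqrt{\frac{\ln N}L}+\nm a_1\frac{\ln N}L\Big),
\]
where the last two terms are absent if $G=I$. Since $\nm a_1\le\sqrt K\nm a_2$ and $\sigma_K\ge M\amin/2$, this is at most $c_1\sigma_K$ when $c_2$ is small enough and $C_1$ is large enough.
\end{proof}

\section{Proofs of Propositions~\ref{prop:rate} and~\ref{prop:radius} (Sharpness)}
\label{s:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
\emph{(1)} By~\eqref{eq:lin}, the noiseless iteration is differentiable at its fixed point $\xs$. Its derivative is $S(I-2\tau G^*G)$, where $S:=(1-\alpha)I+\alpha A_\star^n$ is positive semidefinite and is the identity on $\T_\star$. Letting $x_0\to\xs$ in the assumed estimate shows that the $k$-th power of this derivative has norm at most $C'q^k$. Its spectral radius is therefore at most $q$. The self-adjoint operator $S^{1/2}(I-2\tau G^*G)S^{1/2}$ has the same spectral radius. Its Rayleigh quotient at a unit vector of $\T_\star$ attaining $\mu_\star$ equals $1-2\tau\mu_\star^2$.

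\emph{(2)} By Lemma~\ref{lem:tangent}, there is a curve in $\X$ through $\xs$ whose velocity attains $\mu_\star$. For $p$ on this curve, take $\epsilon:=G(p-\xs)$. Then $y=Gp$, so $p$ is a fixed point of the algorithm. Moreover $\nm\epsilon_2=(\mu_\star+o(1))\nm{p-\xs}$ as $p\to\xs$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Here $\sigma_K=M+1$, $s\ge1/2$, and $\T_\star$ is spanned by the sequences $(1)_m$ and $(m)_m$. Let $p_m:=e^{\mathrm i\vartheta m/M}$ with $\vartheta>0$ small. Then $p\in\X$ and $c\vartheta M\le\nm{p-\xs}\le C\vartheta M$, so we can choose $\vartheta$ with $\nm{p-\xs}=\delta$.

The sequence $((m/M)^2)_m$ is even, hence orthogonal to $(m)_m$. Its distance to the constant sequences is at least $cM$, because $\Gamma_{mm}\ge M/2$ for $|m|\le M/2$. Taylor expansion in $\vartheta$ gives $\nm{\Pi_\star^\perp p}\ge cM\vartheta^2-CM\vartheta^3$. The antilinear isometry $(x_m)\mapsto(p_m\overline{x_m})$ preserves $\X$ and exchanges $p$ and $\xs$. Together with~\eqref{eq:curv}, this shows that
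\begin{equation}\label{eq:bend}
c\,\delta^2/\sigma_K\le\nm{\Pi_\star^\perp p}=\nm{\Pi_p^\perp\xs}\le C\delta^2/\sigma_K .
\end{equation}

\emph{(1)} Let $h:=(p-\xs)/\delta$ and $Gu:=\Gamma^{1/2}(u-\ip uhh)$. Then $\nm G=1$ and $Gp=G\xs$, so $p$ is a fixed point of noiseless GCPGD. Moreover
\[
\mu_\star^2=1-\nm{\Pi_\star h}^2=\nm{\Pi_\star^\perp p}^2/\delta^2 ,
\]
and~\eqref{eq:bend} gives the bounds on $\mu_\star$. Finally $b\le M+1$, so $\kappa\le2/\mu_\star$.

\emph{(2)} Let $\nu:=\Pi_p^\perp\xs$ and $v:=p+\nu$. Then $t:=v-\xs$ lies in $\T_p$ and $\nm t^2=\delta^2-\nm\nu^2>0$. By~\eqref{eq:lin}, the vector $H_1(v)-\xs$ differs from $f:=t-(I-A_p)\nu$ by at most $8.5\nm\nu^2/\sigma_K$. Since $s(p)^2\ge0.2$, we have $\nm t^2+0.04\nm\nu^2\le\nm f^2\le\delta^2$. Therefore, by~\eqref{eq:bend},
\[
\nm{H_1(v)-\xs}^2\ge\nm t^2+\big(0.04-17\,\delta/\sigma_K\big)\nm\nu^2\ge\big(1+c\,\delta^2/\sigma_K^2\big)\nm t^2 .
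\]
Taking square roots and decreasing $c$ completes the proof.
\end{proof}

\end{document}
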